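# REPEATED GAUSSIAN IMPORTANCE SAMPLING & STRATIFICATION: BEATING THE MONTE CARLO RATE FOR BASKETS WITH BOUNDED VOLATILITIES AND A COMMON FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of pricing a call on a positive sum of $n$ correlated lognormal random variables to absolute error $\epsilon$. Shifting the mean and stratifying once reduces the variance, but leaves a cost of order $\epsilon^{-2}$. We show that repeating these operations lowers the exponent. Suppose that the volatilities are bounded and that the loadings on some common factor are bounded below, the correlations being otherwise arbitrary. Then the cost is $\mathrm{poly}(n)\,\epsilon^{-p}$, where $p<2$ does not depend on $n$, and there is also a deterministic algorithm that is polynomial in $n$ and $1/\epsilon$. If, in addition, a fixed number of factors leave sufficiently small residual volatilities, one can take $p=0.89$. This is below the exponent 1 of quantum amplitude estimation. For suitable analytic payoffs, including the one that gives the Laplace transform, no common factor is needed. The constants are large, and the results concern rates.

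## 1 INTRODUCTION

We consider options on a positive sum of $n$ correlated lognormal random variables. Basket options and arithmetic Asian options in the Black-Scholes model have this form. For large $n$ the standard method is simulation, which attains root mean square (RMS) error $\epsilon$ at cost $\mathrm{poly}(n)\,\epsilon^{-2}$.

Glasserman, Heidelberger and Shahabuddin (1999) reduce the variance by shifting the mean of the underlying Gaussian vector and stratifying along one direction. Their companion paper (1998) computes the shift by repeatedly linearizing the payoff, and weighs this deterministic work against the replications it saves. In their examples a little work buys a large constant factor. We ask what more work can buy. Can it lower the exponent 2 while the cost stays polynomial in $n$? Can it replace the simulation altogether?

Faster rates have been obtained by combining quasi-Monte Carlo or sparse grids with smoothing or importance sampling; see Bayer, Siebenmorgen and Tempone (2018), Gilbert et al. (2023), and He, Zheng and Wang (2023). These results are numerical, have dimension dependent constants, or are worked out for a particular covariance matrix. Akcoglu, Kao and Raghavan (2001) give provable approximations in the binomial model by convolving the laws of the individual stocks. Laub et al. (2016) approximate the Laplace transform of the sum. Herman et al. (2026) describe Monte Carlo as the best provable classical method for high dimensional pricing, and analyze quantum algorithms whose cost is of order $\epsilon^{-1}$ (see also Montanaro 2015). We know of no earlier classical algorithm for general correlated baskets that is polynomial in $n$ and either has an exponent below 2 or is deterministic and polynomial in $1/\epsilon$.

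In this paper we answer both questions affirmatively when the volatilities are bounded and the assets share a common factor. Asian baskets with equally spaced dates and a common Brownian factor are included, for any number of dates. When a fixed number of factors leave sufficiently small residual volatilities, the exponent falls below 1. We also show that, under a standard complexity hypothesis, some power of $1/\epsilon$ is unavoidable.

The method builds a tree of shifted and stratified Gaussian measures, and re-expands the payoff about the mean of each. The heavy nodes are integrated in closed form and the light ones are simulated. Several ingredients are classical:

- Maurey's subsampling (Pisier 1981) and multilevel truncation (Smolyak 1963, Giles 2008);
- approximate Gaussian partitions of unity (Maz'ya and Schmidt 2007);
- the matrix multiplication device of Nešetřil and Poljak (1985);
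- the method of conditional expectations (Alon and Spencer 2016) and the transform formula of Lewis (2001).

The new step is Lemma 1, an exact expansion that contracts at a rate independent of $n$, in spite of the lognormal tails.

## 2 BACKGROUND AND MAIN RESULTS

Let $Z\sim N(0,I_m)$ and

$$S(z)=\sum_{k=1}^n w_ke^{a_k'z},\qquad w_k>0,\quad \|a_k\|\le\sigma. \tag{1}$$

We write $S$ for $S(Z)$. The objective is to compute $\alpha=E[(S-K)^+]$ from the data $w_k$, $a_k$ and $K>0$. For this problem we choose units so that $E[S]\le1$ and $K\le1$.

Cost is measured in bit operations, and $0<\epsilon<1/2$. The notation $O^*(\cdot)$ hides a polynomial of fixed degree in $\log(1/\epsilon)$ and the length of the input, which includes $n$ and $m$. It also hides a constant that depends only on the parameters $\sigma,\phi,d,p,A,\kappa$ below.

We say that the basket has *residual volatility $\sigma_0$ after $d$ factors* if we are given a $d$ dimensional subspace that lies within distance $\sigma_0$ of every $a_k$. Let $\omega$ be the exponent of matrix multiplication, and set

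$$p_\omega=\frac{2\omega}{\omega+3}.$$

Since $\omega<2.372$ (Vassilevska Williams et al. 2024), $p_\omega<0.884$.

We begin with analytic payoffs, for which no restriction on the correlations is needed in parts (a) and (b).

**Theorem 1** *Let $0<\phi\le\pi/2$. Suppose that $f$ is analytic in a neighborhood of the sector $\{\zeta\ne0:|\arg\zeta|\le\phi\}$, satisfies $|f(\zeta)|\le H|\zeta|^{1/2}$ on the sector, and can be evaluated in polynomial time. Consider computing $E[f(S)]$ with error $\epsilon H\sqrt{E[S]}$.*

**(a)** *If $\phi=\pi/2$, there is $p=p(\sigma)<2$ such that a randomized algorithm attains this RMS error at cost $O^*(\epsilon^{-p})$.*

**(b)** *If $\phi=\pi/2$, a deterministic algorithm attains this error at cost $O^*(\epsilon^{-c})$, where $c=c(\sigma)$.*

**(c)** *For every $p>p_\omega$ there is $\sigma_0=\sigma_0(p,\phi)>0$ such that, for baskets with residual volatility $\sigma_0$ after $d$ factors, a randomized algorithm attains this RMS error at cost $O^*(\epsilon^{-p})$.*

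Examples with $\phi=\pi/2$ are $1-e^{-s}$, $\log(1+s)$ and $\sqrt s$. To handle the kink of a call we use importance sampling with an imaginary drift.

**Assumption 1** *There are constants $A,\kappa>0$ such that for each $t\ge0$ we can compute, in polynomial time, a vector $u=u(t)$ with $0\le a_k'u\le1$ for all $k$ and*

$$e^{\|u\|^2}E\big[S(Z)\,e^{-2t\arg S(Z+iu)}\big]\le A^2e^{-2\kappa t}E[S].$$

**Proposition 1** *Let $u_0$ be a given unit vector and $0<\rho\le1$. Assumption 1 holds in the following cases.*

**(a)** *(Common factor.) $a_k'u_0\ge\rho\sigma$ for all $k$. Here $\kappa=\rho$ and $A=e^{1/(2\sigma^2)}$.*

**(b)** *(Asian basket.) For a standard multidimensional Brownian motion $W$,*

$$S=\sum_{k=1}^{n_1}\sum_{j=1}^{n_2}w_k\exp\big(\chi_kj/n_2+\sigma_k'W_{j/n_2}\big),$$

*where $\|\sigma_k\|\le\sigma$, $\sigma_k'u_0\ge\rho\sigma$ and $|\chi_k|\le\chi$. Here $\kappa=\rho/2000$, and $A$ depends only on $\sigma,\rho,\chi$.*

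**Theorem 2** *Suppose that (1) and Assumption 1 hold.*

**(a)** *There is $p=p(\sigma,\kappa)<2$ such that $\alpha$ can be estimated with RMS error $\epsilon$ at cost $O^*(\epsilon^{-p})$.*

**(b)** *A deterministic algorithm computes $\alpha$ with error $\epsilon$ at cost $O^*(\epsilon^{-c})$, where $c=c(\sigma,\kappa)$.*

**(c)** *For every $p>p_\omega$ there is $\sigma_0=\sigma_0(p,\kappa)>0$ such that, for baskets with residual volatility $\sigma_0$ after $d$ factors, $\alpha$ can be estimated with RMS error $\epsilon$ at cost $O^*(\epsilon^{-p})$.*

**Remark 1:** If every covariance $a_k'a_l$ is at least $\rho\sigma^2$, Proposition 1(a) applies with $u_0$ proportional to $\nabla S(0)$. This is the direction of the closed form drift of Glasserman, Heidelberger and Shahabuddin (1998).

**Remark 2:** The threshold $\sigma_0$ does not depend on $n$ or $\epsilon$, and the residuals may have any correlations. With ordinary matrix multiplication, part (c) holds for every $p>1$. Strassen's algorithm already gives $p=0.97$.

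**Remark 3:** The constants in our proofs are large, and $\sigma_0$ and the saving $2-p$ in part (a) are small. We make no claim about practical performance, or about relative error far out of the money. We do not know whether Theorem 2 holds without Assumption 1.

The last result shows that the exponent cannot be made arbitrarily small.

**Proposition 2** *Fix $\sigma>0$. Suppose that for every $\eta>0$ the baskets of Proposition 1(a), with $\rho=1/2$, can be priced with RMS error $\epsilon$ at cost $O^*(\epsilon^{-\eta})$. Then there is a constant $c$ such that, for every fixed $h$, a randomized algorithm counts the $h$-cliques of an $n$-vertex graph in time $O(n^c)$.*

That conclusion would refute the exponential time hypothesis for randomized algorithms (Cygan et al. 2015, Chapter 14).

## 3 EXPANDING ABOUT A SHIFTED MEAN

Fix $\phi$. A constant $B\ge1$ and positive integers $r_0,j_0$ will be chosen in Lemma 1. Let $\nu=N(\mu,C)$ be the current sampling measure, where $C\preceq I_m$, and let $M=BS(\mu)$. For any smooth function $F$,

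$$F(S)=F(M)+F^+(S)\,\frac{S/M-1}{\sin\phi},\qquad F^+(s)=M\sin\phi\;\frac{F(s)-F(M)}{s-M}. \tag{2}$$

We will write the factor $(S/M-1)/\sin\phi$, times $\nu$, as a combination of Gaussian measures, and then apply (2) again under each of them. About $\log(1/\epsilon)$ repetitions are needed. Treating the $n$ assets separately would therefore cost $n^{\log(1/\epsilon)}$, so we first subsample them.

Put $Y_k=a_k'(z-\mu)$ and $\xi_k=w_ke^{a_k'\mu}/S(\mu)$. Then $\xi$ is a probability vector. Under $\nu$, each $Y_k$ is centered normal with variance at most $\sigma^2$.

Let $L_j=\lceil\exp(j^{3/2})\rceil$, and let $J$ be the least $j\ge j_0$ with $L_j\ge n$. Set $\xi^{(J)}=\xi$. For $j_0\le j<J$, let $\xi^{(j)}$ be the empirical distribution of $L_j$ draws from $\xi$, all draws being independent. With $\Delta^{(j)}=\xi^{(j+1)}-\xi^{(j)}$,

$$B\Big(\frac SM-1\Big)=\sum_k\xi_k^{(j_0)}(e^{Y_k}-B)+\sum_{j=j_0}^{J-1}\sum_k\Delta_k^{(j)}e^{Y_k}. \tag{3}$$

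We call the first sum the *base* and the $j$th inner sum *level $j$*. They involve at most $L_{j_0}$ and $2L_{j+1}$ assets, respectively.

Cancellation makes level $j$ small, except when some $Y_k$ is unusually large. We separate those cases by smooth strata. For an integer $r\ge1$ and $y\in r^{-1}\mathbb Z$, let

$$g_{r,y}(x)=(2\pi r)^{-1/2}e^{-r(x-y)^2/2}.$$

By Poisson summation,

$$\vartheta_r(x)\equiv\sum_yg_{r,y}(x)=1+\sum_{l\ne0}e^{-2\pi^2l^2r}e^{2\pi ilrx}. \tag{4}$$

Since $\vartheta_r$ has period $1/r$, completing the square gives

$$\sum_ye^{y-1/(2r)}g_{r,y}(x)=e^x\vartheta_r(x),\qquad \sum_ye^{2y-1/r}g_{r,y}(x)=e^{2x+1/r}\vartheta_r(x). \tag{5}$$

In the base we take $r=r_0$ and substitute

$$e^x-B=\sum_y\big(e^{y-1/(2r)}-B\big)g_{r,y}(x)+(e^x-B)\big(1-\vartheta_r(x)\big). \tag{6}$$

At level $j$ we take $r=j^2$. Let $[y]\in[-j,j)$ be congruent to $y$ modulo $2j$, and substitute

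$$e^x=\psi_j(x)+\sum_{|y|\ge j}e^{-1/(2r)}\big(e^y-e^{[y]}\big)g_{r,y}(x)+e^x\big(1-\vartheta_r(x)\big), \tag{7}$$

where $\psi_j=\sum_ye^{[y]-1/(2r)}g_{r,y}$. This function has period $2j$, and $\psi_j(x)=\sum_l\psi_{j,l}e^{i\pi lx/j}$ with

$$\psi_{j,l}=\frac{e^{-\pi^2l^2/(2j^4)}}{2jr}\sum_{-j\le y<j}e^{y-1/(2r)-i\pi ly/j},\qquad |\psi_{j,l}|\le e^{j-\pi^2l^2/(2j^4)}. \tag{8}$$

Expanding $1-\vartheta_r$ by (4) and $\psi_j$ by (8), we arrive at the exact identity

$$\frac{S(z)/M-1}{\sin\phi}\,\nu(dz)=\sum_cb_cD_c(z)\,\nu_c(dz). \tag{9}$$

The labels $c$ run over a fixed countable set, and some $b_c$ may be zero. Each label has a *size* $N_c$ and is of one of two kinds.

*Single labels.* Every term not coming from a $\psi_j$ involves one asset. It is a constant times $G(Y_k)e^{i\theta Y_k}$, where $\theta$ is real and $G$ is $1$, the exponential function, or some $g_{r,y}$. We set $D_c=e^{i\theta Y_k}$ and $N_c=1$. We let $\nu_c$ be $G(Y_k)\nu$ normalized to have mass one, and absorb $E_\nu[G(Y_k)]$ in $b_c$. The exponential function shifts the mean to $\mu+Ca_k$. The function $g_{r,y}$ gives the stratum

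$$\nu_c=N\Big(\mu+\frac{ry\,Ca_k}{1+ra_k'Ca_k},\;C-\frac{r\,Ca_ka_k'C}{1+ra_k'Ca_k}\Big). \tag{10}$$

*Block labels.* For each pair $(j,l)$ we keep the sum over assets together:

$$D_c=\sqrt{L_j/2}\,\sum_k\Delta_k^{(j)}e^{i\pi lY_k/j},\qquad b_c=\frac{\psi_{j,l}\sqrt{2/L_j}}{B\sin\phi},\qquad \nu_c=\nu,\qquad N_c=2L_{j+1}.$$

Note that $b_c$ and $\nu_c$ do not depend on the draws. The sum in $D_c$ is the difference of two independent unbiased estimates of the same quantity, each with variance at most $1/L_j$. Hence, averaging over the draws,

$$E|D_c(z)|^2\le1\quad\text{for every }z. \tag{11}$$

For both kinds of label, $|D_c|^2\le N_c$ everywhere, and $D_c$ is a combination of at most $\min(N_c,n)$ functions of the form $e^{i\theta'z}$. Also, $\nu_c$ is Gaussian with covariance at most $I_m$.

**Lemma 1** *Let $2/3\le\gamma\le1$, and suppose that one of the following holds:*

**(a)** *$\phi=\pi/2$, $\gamma=1$, and $q<1$ is close enough to 1, depending on $\sigma$;*

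**(b)** *$2\gamma/(1+2\gamma)<q<1$, and $\sigma$ is small enough, depending on $\phi,\gamma,q$.*

*Then there are $B,r_0,j_0$ and $\lambda<1$, not depending on $n$, such that for every $\nu$ and every outcome of the draws,*

$$\sum_c|b_c|^qN_c^{(1-q)\gamma}\le\lambda. \tag{12}$$

*Moreover, for $0<\delta<1$ there is $R$, polynomial in $\log n$ and $\log(1/\delta)$, such that the labels with $|y|>R$ or $|l|>R$ satisfy $\sum|b_c|N_c^{1/2}\le\delta^2$.*

The proof is in Appendix A.

## 4 THE ALGORITHM AND COMPUTATIONAL ISSUES

Choose $\gamma$ so that $N\times N$ matrices can be multiplied in $O(N^{3\gamma})$ operations, and let $q$ be as in Lemma 1.

A node $v$ of the tree is a finite sequence of labels. It carries a measure $\nu_v=N(\mu_v,C_v)$, functions $f_v$ and $P_v$, a coefficient $\beta_v$ and a size $N_v$. At the root these are $N(0,I_m)$, $f$, $1$, $1$ and $1$. At node $v$ we apply Section 3 with $\nu=\nu_v$, $M_v=BS(\mu_v)$ and fresh draws. The child $vc$ has measure $\nu_c$ and

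$$f_{vc}=f_v^+,\qquad P_{vc}=P_vD_c,\qquad \beta_{vc}=\beta_vb_c,\qquad N_{vc}=N_vN_c.$$

Let $I_v=\beta_vE_{\nu_v}[P_vf_v(S)]$, so that the root has value $E[f(S)]$. By (2) and (9),

$$I_v=\beta_vf_v(M_v)E_{\nu_v}[P_v]+\sum_cI_{vc}. \tag{13}$$

The sum and the integral may be interchanged by Lemma 1 and the following bound.

**Lemma 2** *At every node other than the root, $\sup_{s>0}|f_v(s)|\le H'\equiv H\sqrt{BE[S]}/\sin(\phi/2)$.*

Given $0<\delta<1$, the randomized algorithm is as follows.

1. Starting at the root, *expand* a node if $|\beta_v|>\delta N_v^\gamma$. On expanding it, discard the children with $|y|>R$ or $|l|>R$. Retained children that are not expanded are called *leaves*.
2. Compute the first term of (13) at every expanded node, and add these terms.
3. Let $V=\sum_{\text{leaves}}|\beta_v|$. Choose a leaf with probability $|\beta_v|/V$, draw $Z\sim\nu_v$, and record $V(\beta_v/|\beta_v|)P_v(Z)f_v(S(Z))$. Add the average of $\lceil\delta^{-q}\rceil$ such replications to the result of step 2. If $V=0$, omit this step.

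We show in Appendix A that the deterministic overhead and the simulation each cost $O^*(\delta^{-q})$, and that the RMS error is $O(H'\delta^{1-q/2})$. The resulting exponent is $2q/(2-q)$, which is less than 2.

The computation requires only moderate precision. Let $\log(1/\delta)=O(\log(1/\epsilon))$. We will see that the depth is $O(\log(1/\delta))$. The values of $r$ and the retained $|y|$ and $|l|$ are $O^*(1)$, so by (10) all means and inverse covariances have norm $O^*(1)$. Consequently every quantity used is bounded by $\exp(O^*(1))$, and every formula is Lipschitz in its inputs with a constant of that order.

For the divided differences that define $f_v$, the Lipschitz bound follows from (14) below. Their arguments may thus be moved slightly apart, so that only values of $f$ are needed. The test in step 1 need only be correct to within a factor of 2. Hence $O^*(1)$ bits suffice throughout, and from now on we count arithmetic operations.

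## APPENDIX A

**Proof of Lemma 1:** If $Y$ is centered normal with variance $s^2\le\sigma^2$, then $rE[g_{r,y}(Y)]$ is the $N(0,s^2+1/r)$ density at $y$. Therefore

$$E[g_{r,y}(Y)]\le r^{-1/2}\exp\Big(-\frac{y^2}{2(\sigma^2+1/r)}\Big).$$

The last assertion of the lemma follows from this bound, (4), (8), and $J\le j_0+O(\log n)$.

Let $U_j(q)$ be the contribution of level $j$ to (12). We have $B\ge1$, $|\Delta_k^{(j)}|\le1$, and $|e^y-e^{[y]}|\le e^{|y|}$ for $|y|\ge j$. Hence

$$
\begin{aligned}
(\sin\phi)^qU_j(q)\le{}&(2L_{j+1})^{(1-q)\gamma}(2/L_j)^{q/2}e^{qj}\sum_le^{-q\pi^2l^2/(2j^4)}\\
&+2L_{j+1}\Big(\sum_{|y|\ge j}e^{q|y|-qy^2/(2\sigma^2+2)}+e^{q\sigma^2/2}\sum_{l\ne0}e^{-2q\pi^2l^2j^2}\Big).
\end{aligned}
$$

Since $\log L_j\sim j^{3/2}$, the first line is $L_j^{(1-q)\gamma-q/2+o(1)}$. The second is $O(e^{-cj^2})$ for some $c>0$. Both are summable in $j$ when $q>2\gamma/(1+2\gamma)$. Thus $\sum_jU_j(q)$ can be made as small as we like by increasing $j_0$, uniformly for bounded $\sigma$.

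By concavity, $\sum_k(\xi_k^{(j_0)})^q\le L_{j_0}^{1-q}$. So the base contributes at most $L_{j_0}^{1-q}\max_kT_k(q)$, where, with $r=r_0$,

$$T_k(q)=(B\sin\phi)^{-q}\Big[\sum_y\big(|e^{y-1/(2r)}-B|\,E_\nu[g_{r,y}(Y_k)]\big)^q+(e^{q\sigma^2/2}+B^q)\sum_{l\ne0}e^{-2q\pi^2l^2r}\Big].$$

Consider case (b). Take $B=1$, and choose $j_0$ so that $\sum_jU_j(q)\le1/4$ whenever $\sigma\le1$. Suppose that $\sigma\le r^{-1/2}$, and put $x=y\sqrt r$. Then

$$|e^{y-1/(2r)}-1|\,E_\nu[g_{r,y}(Y_k)]\le r^{-1}(|x|+1)e^{|x|-x^2/4}.$$

As $x$ ranges over $r^{-1/2}\mathbb Z$, we get $T_k(q)=O(r^{1/2-q})$. Since $q>4/7$, a large enough $r_0$ makes the base contribution at most $1/4$. This proves (12) with $\lambda=1/2$ for $\sigma\le r_0^{-1/2}$.

Now consider case (a). Take $B=e^{2\sigma^2+1}$, and let $\eta_r=\sum_{l\ne0}e^{-2\pi^2l^2r}$. For $a\ge0$ we have $|a-B|\le B-a+a^2/(2B)$. So by (4) and (5),

$$\sum_y|e^{y-1/(2r)}-B|\,g_{r,y}(x)\le(1+\eta_r)\Big(B-e^x+\frac{e^{2x+1/r}}{2B}\Big).$$

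Using $E_\nu[e^{Y_k}]\ge1$ and $E_\nu[e^{2Y_k}]\le e^{2\sigma^2}$, we obtain

$$T_k(1)\le1-\frac1{2B}+3\eta_r.$$

Choose $r_0$ so that this is at most $1-1/(3B)$. Then $T_k(1/2)$ is bounded by a constant depending only on $\sigma$.

Next choose $j_0$ so that $\sum_jU_j(3/4)\le1/(6B)$. Every $|b_c|$ in this sum is less than 1, so the same bound holds for all $q\in[3/4,1]$. By Hölder's inequality,

$$T_k(q)\le T_k(1)^{2q-1}\,T_k(1/2)^{2-2q}.$$

The resulting upper bound on the left side of (12) tends to at most $1-1/(6B)$ as $q\uparrow1$. □

**Proof of Lemma 2:** Let $v$ have depth $t\ge1$, and let $M_0,\dots,M_{t-1}$ be the expansion points of its ancestors. Let $\Gamma$ be the positively oriented boundary of the sector. Cauchy's formula for divided differences gives

$$f_v(s)=\frac{(\sin\phi)^tM_0\cdots M_{t-1}}{2\pi i}\int_\Gamma\frac{f(\zeta)\,d\zeta}{(\zeta-s)(\zeta-M_0)\cdots(\zeta-M_{t-1})}. \tag{14}$$

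On $\Gamma$ we have

$$|\zeta-s|\ge|\zeta|\sin\phi,\qquad |\zeta-M_0|\ge(|\zeta|+M_0)\sin(\phi/2),$$

and $|\zeta-M_l|\ge M_l\sin\phi$ for $l\ge1$. Hence

$$|f_v(s)|\le\frac{HM_0}{\pi\sin(\phi/2)}\int_0^\infty\frac{dx}{\sqrt x\,(x+M_0)}=\frac{H\sqrt{M_0}}{\sin(\phi/2)}.$$

Finally, $M_0=BS(0)\le BE[S]$. □

**Proof of Theorem 1:** We first analyze the algorithm under either condition of Lemma 1.

*Size of the tree.* Let $\Phi_v=|\beta_v|^qN_v^{(1-q)\gamma}$. By (12), the sum of $\Phi_v$ over the nodes of depth $t$ is at most $\lambda^t$, and its sum over the leaves is at most 1.

At an expanded node, $\Phi_v\ge\delta^qN_v^\gamma$. At a leaf, $|\beta_v|\le\delta^{1-q}\Phi_v$. Therefore the depth is $O(\log(1/\delta))$, and

$$\sum_{\text{expanded}}N_v^\gamma\le\frac{\delta^{-q}}{1-\lambda},\qquad V\le\delta^{1-q}. \tag{15}$$

Each expanded node has $O^*(1)$ retained children.

At an expanded node we also have $|\beta_v|\le\Phi_v\le1$ and $|P_v|\le N_v^{1/2}\le1/\delta$. By Lemmas 1 and 2, the discarded terms $I_{vc}$ have total modulus at most $H'\delta/(1-\lambda)$. These bounds hold for every outcome of the draws.

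*Cost.* The function $P_v$ is a product of $O^*(1)$ exponential sums. Each has at most $n$ terms, and the product of their lengths is at most $N_v$. Assign them one at a time to three groups, always choosing the group whose product of lengths is smallest. After multiplying out, each group has at most $nN_v^{1/3}$ terms.

For $\theta=\theta_1+\theta_2+\theta_3$,

$$E_{\nu_v}[e^{i\theta'Z}]=\exp\big(i\theta'\mu_v-\theta'C_v\theta/2\big)$$

is a product of three factors, depending respectively on $(\theta_1,\theta_2)$, $(\theta_2,\theta_3)$ and $(\theta_3,\theta_1)$. Hence $E_{\nu_v}[P_v]$ is the trace of a product of three matrices of order at most $nN_v^{1/3}$. It can be computed at cost $O^*(N_v^\gamma)$.

By (15), steps 1 and 2 cost $O^*(\delta^{-q})$. So does step 3, since each replication costs $O^*(1)$.

*Variance.* Generate the draws at each possible node from its own independent uniform random numbers, and fix a sequence of labels $v$. Condition on the random numbers at those ancestors where the path to $v$ continues with a single label.

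Block labels leave the measure unchanged and have nonrandom coefficients. So this conditioning determines all measures and coefficients along the path, and whether $v$ is a leaf. The block factors of $P_v$ are conditionally independent, and the other factors have modulus one. By (11), the conditional mean of $|P_v(z)|^2$ is at most 1 for every $z$. Summing over $v$,

$$E\Big[\sum_{\text{leaves}}|\beta_v|\,E_{\nu_v}|P_v|^2\Big]\le E[V]\le\delta^{1-q}. \tag{16}$$

Given the tree, a replication in step 3 is unbiased for $\sum_{\text{leaves}}I_v$. Its second moment is at most $H'^2V\sum_{\text{leaves}}|\beta_v|E_{\nu_v}|P_v|^2$. By (15) and (16), the average of $\lceil\delta^{-q}\rceil$ replications has mean square error at most $H'^2\delta^{2-q}$.

Including the discarded terms, the RMS error is $O(H'\delta^{1-q/2})$. Taking $\delta$ to be a small multiple of $\epsilon^{2/(2-q)}$ gives the required error at cost

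$$O^*\big(\epsilon^{-2q/(2-q)}\big). \tag{17}$$

With Lemma 1(a), this proves part (a).

*Part (b).* Use Lemma 1(a) again. For a leaf $\ell$ at or below $v$, let $P_{v,\ell}$ be the product of the factors $D_c$ on the path from $v$ to $\ell$. Put

$$Q_v=\sum_\ell|\beta_\ell|\,E_{\nu_\ell}|P_{v,\ell}|^2.$$

We choose the draws recursively so that $Q_v\le\sum_\ell|\beta_\ell|$. This is trivial at a leaf.

At an expanded node $v$, first process the block children. This is possible because their measures, coefficients and sizes do not depend on the draws at $v$. Their contribution to $Q_v$ is then a quadratic form in the vectors $\Delta^{(j)}$. By (11), its mean under random draws is at most the sum of their own values of $Q$.

Now fix the at most $nJ$ draws at $v$ one at a time, never increasing the conditional mean of this form. That conditional mean is explicit, since the form has degree two in independent draws. Finally process the single children, for which $|D_c|=1$. We obtain $Q_v\le\sum_cQ_{vc}$, which completes the induction.

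There are $O^*(\delta^{-q})$ pairs $(v,\ell)$. For each, multiplying out $|P_{v,\ell}|^2$ gives $O^*(\delta^{-2})$ exponentials. All the quadratic forms can thus be computed at cost $O^*(\delta^{-3})$.

We now omit step 3. By the Cauchy-Schwarz inequality, the omitted terms total at most

$$H'(VQ_{\text{root}})^{1/2}\le H'\delta^{1-q}.$$

Taking $\delta$ to be a small multiple of $\epsilon^{1/(1-q)}$ proves part (b).

*Part (c).* As $\gamma\downarrow\omega/3$ and $q\downarrow2\gamma/(1+2\gamma)$, the exponent in (17) tends to $p_\omega$. Choose $\gamma$ and $q$ so that it is less than $p$. Let $\sigma_0$ be the threshold in Lemma 1(b).

Let $Z^\perp$ be the component of $Z$ orthogonal to the given subspace. For $x$ in the subspace, put $F(x)=E[f(S(x+Z^\perp))]$. This is a problem of the same type, with volatilities at most $\sigma_0$ and with $E[S(x+Z^\perp)]\le e^{\sigma\|x\|}E[S]$.

If $\|y\|\le\phi/(2\sigma)$, then $S(x+iy+Z^\perp)$ lies in the sector and has modulus at most $S(x+Z^\perp)$. So $F$ extends analytically to this tube, with

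$$|F(x+iy)|\le H\sqrt{E[S]}\,e^{\sigma\|x\|/2}.$$

It follows that the Fourier transform of $F$ times the $d$ dimensional normal density decays exponentially.

We integrate this product by the trapezoidal rule, with mesh of order $1/\log(1/\epsilon)$ on a ball with radius of order $\sqrt{\log(1/\epsilon)}$. By Poisson summation the error is $O(\epsilon H\sqrt{E[S]})$. Estimate $F$ by (17) at each of the $O(\log^{3d/2}(1/\epsilon))$ grid points. The weighted sum of the RMS errors is again $O(\epsilon H\sqrt{E[S]})$. The logarithmic factors are absorbed by the slack in the exponent. □

## APPENDIX B

**Proof of Theorem 2:** Let $\Lambda=4+2\log(1/\epsilon)$, and let $t$ range over $(2\pi/\Lambda)\mathbb Z$. The Fourier transform of $e^{-|y|/2}$ is $1/(t^2+1/4)$. So for $x>0$, Poisson summation gives

$$\frac1\Lambda\sum_t\frac{x^{1/2+it}}{t^2+1/4}=\sqrt x\sum_{j\in\mathbb Z}e^{-|\log x+j\Lambda|/2}.$$

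The term $j=0$ equals $\min(x,1)$. The others total at most $(1+x)/(e^{\Lambda/2}-1)$. Since $\alpha=E[S]-KE[\min(S/K,1)]$,

$$\alpha=E[S]-\sum_tc_tE[S^{1/2+it}]+O(\epsilon),\qquad c_t=\frac{K^{1/2-it}}{\Lambda(t^2+1/4)},\qquad \sum_t|c_t|\le2.$$

For $t\ge0$ and $u=u(t)$, define

$$X_t=S(Z+iu)^{1/2+it}\exp\big(-iu'Z+\|u\|^2/2\big),$$

and let $X_{-t}=\overline{X_t}$. For $0\le\theta\le1$, the number $S(z+i\theta u)$ is nonzero, has argument in $[0,1]$, and has modulus at most $S(z)$. Shifting the contour in the direction $u$ therefore gives $E[X_t]=E[S^{1/2+it}]$. By Assumption 1,

$$E|X_t|^2\le A^2e^{-2\kappa|t|}.$$

In particular, the terms with $|t|>T_1\equiv\kappa^{-1}\log(1/\epsilon)$ total at most $2A\epsilon$, and we drop them. There remain $O^*(1)$ terms.

Fix $0\le T\le T_1$. Estimate the terms with $T<|t|\le T_1$ by averaging independent copies of $\sum c_tX_t$. RMS error $\epsilon$ costs $O^*(1+e^{-2\kappa T}\epsilon^{-2})$.

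The other terms equal $E[f(S)]$ for $f(s)=\sum_{|t|\le T}c_ts^{1/2+it}$. This function satisfies the hypothesis of Theorem 1 with $H=2e^{\phi T}$. If $p'$ is the exponent supplied by that theorem, we obtain error $O(\epsilon)$ at total cost

$$O^*\big((e^{\phi T}/\epsilon)^{p'}+e^{-2\kappa T}\epsilon^{-2}\big).$$

For part (a), take $\phi=\pi/2$ and $T=\eta\log(1/\epsilon)$, where $0<\eta\le1/\kappa$ is so small that $p'(1+\pi\eta/2)<2$. Both exponents are then less than 2.

For part (b), take $\phi=\pi/2$ and $T=T_1$, and use Theorem 1(b). No simulation remains.

For part (c), take $T=T_1$ and $p_\omega<p'<p$. Choose $\phi$ so small that $p'(1+\phi/\kappa)\le p$, and use Theorem 1(c). □

**Proof of Proposition 1:** For (a), take $u=u_0/\sigma$. Every $a_k'u$ lies in $[\rho,1]$, and hence so does $\arg S(Z+iu)$.

For (b), let $Z$ consist of the normalized increments of $W$, and put $\tau_*=1/(\sigma^2\rho t)$. For bounded $t$ we can take $u=0$ and enlarge $A$. So assume that $10\tau_*\le1$ and $10\chi\tau_*\le0.09$.

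Let $\tau$ be the least multiple of $1/n_2$ that is at least $\tau_*$, and put $x=1/(\sigma^2\tau)\le\rho t$. Let $u$ be the vector that shifts $W_s$ by $u_0\min(s/\tau,1)/(30\sigma)$. Then $\|u\|^2=x/900$. The terms of $S(Z+iu)$ have arguments in $[0,1/30]$, and those with dates $s\ge\tau$ have arguments at least $\rho/30$.

Let $S_k^-$ and $S_k^+$ be the contributions of asset $k$ from the dates $s<\tau$ and $s\ge\tau$. Let $\mathcal G$ be the event $\sum_kS_k^-\le\sum_kS_k^+$. On $\mathcal G$,

$$\arg S(Z+iu)\ge\tfrac12\sin(\rho/30)\ge\rho/120.$$

If $\tau=1/n_2$, then $\mathcal G$ always occurs. Otherwise $\tau\le2\tau_*$, so $x\ge\rho t/2$. In that case, off $\mathcal G$,

$$S\le4\sum_k\big(S_k^--S_k^+/2\big)\le4\sum_kS_k^-\,\mathbf 1\{S_k^+<2S_k^-\}.$$

Suppose that $|\sigma_k'W_s|\le1/4$ on $[0,5\tau]$. Then the terms of asset $k$ on this interval are within a factor of 2 of each other. There are at least four times as many dates in $[\tau,5\tau)$ as before $\tau$, so $S_k^+\ge2S_k^-$. The reflection principle now gives $P(S_k^+<2S_k^-)\le2e^{-x/160}$.

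By Minkowski's inequality, $E[(S_k^-)^2]^{1/2}\le e^{\sigma^2/2}E[S_k^-]$. The Cauchy-Schwarz inequality then yields

$$E[S\,\mathbf 1_{\mathcal G^c}]\le6e^{\sigma^2/2}e^{-x/320}E[S].$$

In both cases the left side in Assumption 1 is at most

$$\big(e^{-\rho t/100}+6e^{\sigma^2/2}e^{-\rho t/1000}\big)E[S].\qquad\square$$

**Proof of Proposition 2:** Fix $h\ge2$, and let $G$ be the adjacency matrix of the graph. Constants in this proof may depend on $h$ and $\sigma$. Put $\upsilon=\sigma^2/4$. For $0\le x\le\upsilon/(2n)$, take $w_k=1/n$ and $a_k=(\sigma/2,\tilde a_k)$, where the $\tilde a_k$ have Gram matrix $\upsilon I_n+xG$. This matrix is positive definite, and Proposition 1(a) applies with $\rho=1/2$.

Expanding the power shows that $E[S^h]$ is a polynomial in $e^x$ of degree at most $D=h(h-1)/2$. The coefficient of $e^{Dx}$ is $n^{-h}h!\,e^{(h+D)\upsilon}$ times the number of $h$-cliques. By interpolation, this number is determined by values of $E[S^h]$ at $D+1$ equally spaced $x$, each known to within $n^{-O(1)}$.

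Let $\Psi(y)=e^{(h-1)y}E[(S-e^y)^+]$. The moments of $S$ are bounded uniformly in $n$, so $\Psi(y)=O(e^{-|y|})$. Also,

$$\int\Psi(y)e^{ity}\,dy=\frac{E[S^{h+it}]}{(h+it)(h-1+it)}.$$

Integrating out the first coordinate of $Z$ gives $|E[S^{h+it}]|\le e^{-\upsilon t^2/2}E[S^h]$. By Poisson summation, the trapezoidal rule for $\int\Psi$ recovers $E[S^h]$ to the required accuracy from $O(\log^2n)$ strikes $e^y$ with $|y|=O(\log n)$.

It suffices to know each price to within $n^{-c_1}$, where $c_1=c_1(h,\sigma)$. The data may therefore be rounded to $O(\log n)$ bits, and medians of repeated runs make all estimates accurate with high probability. Applying the hypothesis with $\eta=1/c_1$ gives a running time $O(n^c)$ with $c$ independent of $h$. □
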